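\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}

\title{Totally calibrated predictive distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

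\begin{document}
\maketitle

\begin{abstract}
A predictive distribution for a response induces one for every function of the response. This paper determines what it means, and what it costs, for all of them to be valid. An atomless forecast has this property if and only if it is auto-calibrated. Under the IID model the only deterministic symmetric procedures that have it are, tied responses aside, Venn predictors. For $d$-dimensional predictors and $m$-dimensional responses the optimal rate of convergence to the true conditional distribution is $n^{-1/(d+m)}$, up to a logarithmic factor when $d=m=1$. No procedure is faster at any regular distribution, even if it knows the distribution and is only approximately valid. Conversely, every forecasting algorithm can be made exactly valid at the price of doubling its error and adding a term of this order. For an arbitrary distribution, the best error of an auto-calibrated procedure equals the cost of a random matching problem to within a factor of six.
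\end{abstract}

\section{Introduction}

A predictive distribution is a probability distribution for a future response that comes with a guarantee of validity. The guarantee chosen by Schweder and Hjort \cite{SH} and by Shen et al.\ \cite{SLX} is probabilistic calibration: the predictive distribution function, evaluated at the true response, is uniformly distributed. Conformal prediction provides this guarantee at every sample size when the observations are IID \cite{VSMX}, and Vovk \cite{Vovk} showed that it can be combined with universal consistency. He asked for the best rate of convergence to the true conditional distribution. He also pointed out that conformal predictive distributions can violate other forms of calibration, which Venn predictors satisfy.

Probabilistic calibration concerns only the response $y$ and its monotonic transformations. But the reason for wanting a whole distribution is to compute with it: to find the probability of an interval, the distribution of a loss $|y-c|$, or, for a vector $y$, the distribution of the return of a portfolio. Nothing is promised about the results of such computations. We call a forecast \emph{totally calibrated} if the forecast it induces for every function $g(y)$ is probabilistically calibrated. This is the small-sample validity of \cite{Vovk}, made stable under the rules of probability. We ask which procedures have it and how accurate they can be.

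The answer to the first question is rigid. An atomless forecast is totally calibrated if and only if it is \emph{ideal} (auto-calibrated), that is, equal to the conditional distribution of the response given the forecast (Theorem~\ref{thm:ideal}). Functions with three values already force this, and functions with two values do not. A precise form of the sharpness conjecture of Gneiting et al.\ \cite{GBR} follows. Under the IID model, a deterministic symmetric procedure that is calibrated just for nested pairs of convex sets must be a Venn predictor whenever the responses are distinct (Theorem~\ref{thm:Venn}).

The main result (Theorem~\ref{thm:main}) answers the second question. For predictors in $[0,1]^d$ and responses in $[0,1]^m$, the error of any procedure at any regular distribution, plus the worst-case violation of total calibration by that procedure, is at least of order $n^{-1/(d+m)}$. Smoothness, parametric structure, and even knowledge of the true distribution do not help. In the other direction, any forecasting algorithm can be turned into a Venn predictor that inherits its universal consistency and its rates of convergence down to this limit. For real responses the construction, which is based on optimal matching, is polynomially more accurate than every method that bins the predictors. Theorem~\ref{thm:all} removes all regularity conditions, and finds the optimal error of ideal procedures to within a factor of six for every distribution and every sample size.

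The closest earlier results are as follows. For binary responses, probabilistic calibration is equivalent to being ideal \cite{GR}, and Vovk and Petej \cite{VP} characterize Venn predictors by a version of the latter property. For real responses a whole hierarchy of notions lies between the two \cite{RYG}. Checking the calibration of selected functions of the response is standard for multivariate forecasts \cite{AZG}. Calibration for all functions has been studied in Bayesian computation \cite{Cockayne,Modrak} (see Remark~\ref{rem:SBC}). Allen et al.\ \cite{Allen} develop predictive systems with guarantees stronger than the conformal one. Their ideal systems, like those of \cite{Vovk,BJL}, are obtained by binning. Ndiaye \cite{Ndiaye} extends conformal predictive distributions to vector responses, with a guarantee for one particular multivariate rank. In classification, distribution-free calibration is known to require discretization \cite{GPR}, and testing it requires a sample exponential in the number of classes \cite{GHR}. We know of no earlier optimal rates for ideal or totally calibrated predictive distributions of continuous responses.

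Several ideas are borrowed. Our lower bound hides one variable in the fine digits of another, as Shah and Peters \cite{SP} do, and it is in the tradition of the impossibility theorems for conditional coverage \cite{BCRT}. Matching a sample to a regular array of cells goes back to Ajtai et al.\ \cite{AKT}. The optimization in Theorem~\ref{thm:all} is a sample version of the lower distance to calibration \cite{BGHN}, and random categories were used in conformal prediction by Hore and Barber \cite{HB}.

Sections~\ref{sec:forecasts} and~\ref{sec:proof-ideal} treat a single forecast. Sections~\ref{sec:rules} and~\ref{sec:proof-Venn} pass to the IID model and characterize Venn predictors. The main result is stated in Section~\ref{sec:main}. Its lower bound is proved in Section~\ref{sec:lower}, the optimal Venn predictor is constructed in Section~\ref{sec:construction}, and it is analysed in Section~\ref{sec:upper}. Sections~\ref{sec:all} and~\ref{sec:proof-all} deal with arbitrary distributions. Section~\ref{sec:conclusion} lists what remains open, and two appendices contain complementary bounds.

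\begin{remark}\label{rem:SBC}
Approximate Bayesian algorithms are often checked by drawing a parameter from the prior, simulating data, and testing the calibration of the computed posterior for various functions of the parameter. Passing all such checks implies that the average posterior is the prior \cite{Cockayne}. The exact posterior given any statistic of the data passes them all \cite[Theorem~7]{Modrak}. Theorem~\ref{thm:ideal} gives the converse: no other atomless posterior does.
\end{remark}

\section{Totally calibrated forecasts}\label{sec:forecasts}

Let the \emph{response space} $\bY$ be Polish, and let $\PPP(\bY)$ be the space of probability measures on it. We write $F(u)$ for $\int u\,\dd F$ and identify sets with their indicator functions. The uniform distribution on $[0,1]$ is denoted by $U$.

\begin{definition}
A \emph{forecast} is a pair $(F,Y)$ of random elements of $\PPP(\bY)$ and $\bY$. For a measurable $g:\bY\to\R$, put
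\[
  T_g:=F\{g<g(Y)\}+\tau F\{g=g(Y)\},
\]
where $\tau\sim U$ is independent of everything else. The forecast is \emph{calibrated for $g$} if $T_g\sim U$, and \emph{totally calibrated} if it is calibrated for every $g$. It is \emph{ideal} if $F$ is a conditional distribution of $Y$ given $F$.
\end{definition}

For $\bY=\R$ and $g(y)=y$ we obtain probabilistic calibration. Notice that $g$ is fixed in advance and that the condition $T_g\sim U$ involves no conditioning. An ideal forecast, on the other hand, stays calibrated when $g$ is chosen after seeing $F$, as happens when $g$ is the loss of a decision based on the forecast.

\begin{theorem}\label{thm:ideal}
If $F$ is almost surely atomless, the following are equivalent:
\begin{itemize}
\item[(a)] $(F,Y)$ is ideal;
\item[(b)] $(F,Y)$ is totally calibrated;
\item[(c)] $(F,Y)$ is calibrated for every $g$ taking at most three values.
\end{itemize}
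\end{theorem}

\begin{example}
Two values are not enough. Let $t$ be uniform on $\bY=[0,2\pi)$. With respect to the uniform distribution, let $F$ have density $1+\frac12\cos(y-t)$, and let $Y$ given $t$ have density $1+\frac12\cos(y-t)+\frac12\sin(y-t)$. Since $F$ determines $t$, the forecast is not ideal. For each measurable $A$ there are constants $a,r,s$ such that
\[
  F(A)=a+r\cos(s-t),\qquad \Prob(Y\in A\mid t)-F(A)=r\sin(s-t).
\]
Hence $\Prob(Y\in A\mid F(A))=F(A)$, and the forecast is calibrated for every two-valued~$g$.
\end{example}

\begin{remark}\label{rem:noise}
If $F$ has atoms, we can apply the theorem to the forecast $F\times U$ for $(Y,\zeta)$, where $\zeta\sim U$ is independent noise. Thus an arbitrary forecast is ideal if and only if it is calibrated for all noisy functions $g(Y,\zeta)$.
\end{remark}

Gneiting et al.\ \cite{GBR} conjectured, in deliberately informal terms, that maximizing sharpness subject to calibration leads to the true conditional distribution. This is known when calibration means being ideal \cite{Tsyplakov}. It now follows for probabilistic calibration, imposed on all functions of the response. For $\bY=\R$, identify measures with distribution functions and measure spread by $S(F):=\int F(t)(1-F(t))\,\dd t$.

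\begin{corollary}
Let $G$ be the conditional distribution of $Y$ given a $\sigma$-algebra $\GGG$. If $F$ is $\GGG$-measurable, atomless, and totally calibrated, then
\[
  \E S(F)=\E S(G)+\E\int(F(t)-G(t))^2\,\dd t.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:ideal}, $F(t)=\E(G(t)\mid F)$. Therefore $\E F(t)=\E G(t)$ and $\E G(t)^2-\E F(t)^2=\E(F(t)-G(t))^2$. Integrate over $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ideal}}\label{sec:proof-ideal}

Under (a), $T_g$ is uniform conditionally on $F$, which gives (b). Clearly (b) implies (c), and it remains to deduce (a) from (c).

Put $\Delta:=\delta_Y-F$ and $p_j(s,t):=\sum_{i=0}^j s^it^{j-i}$. The latter is the mean value of $(j+1)r^j$ over $r\in[s,t]$. For $j\ge1$ and bounded measurable $u$ and $v$, define
\[
  \Psi_j(u,v):=\E\Bigl[\Delta(u)F(u)^j+\Delta(v-u)\,p_j\bigl(F(u),F(v)\bigr)-\Delta(v)\,p_j\bigl(F(v),1\bigr)\Bigr].
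\]
Let $A\subseteq B$ and $g=1_{A^c}+1_{B^c}$. Given $(F,Y)$, the variable $T_g$ is uniform on $[0,F(A)]$, $[F(A),F(B)]$, or $[F(B),1]$, according as $Y$ belongs to $A$, $B\setminus A$, or $B^c$. Mixing these three distributions with the weights given by $F$ produces $U$. So, for any forecast,
\begin{equation}\label{eq:moments}
  (j+1)\E T_g^j-1=\Psi_j(A,B).
\end{equation}
Under (c), therefore, $\Psi_j(A,B)=0$ for all $A\subseteq B$.

Next we replace sets by functions. Let $0\le u\le v\le1$. Take a refining sequence of finite measurable partitions of $\bY$ that separates points. Attach independent $U$-distributed numbers to the cells of the $k$th partition, and let $\zeta(y)$ be the number attached to the cell of $y$. Put $A_k:=\{\zeta<u\}$ and $B_k:=\{\zeta<v\}$. Given $(F,Y)$, the mean of $1_{A_k}(Y)$ is $u(Y)$, the mean of $F(A_k)$ is $F(u)$, and the variance of $F(A_k)$ is at most the sum of $F(c)^2$ over the cells $c$. As $k\to\infty$, this sum decreases to the $F\times F$-measure of the diagonal, which is zero. The same holds for $B_k$ and $v$. The integrand in $\Psi_j(A_k,B_k)$ is affine in $1_{A_k}(Y)$ and $1_{B_k}(Y)$, with coefficients that are polynomials in $F(A_k)$ and $F(B_k)$. Averaging over $\zeta$ and using bounded convergence, we get $\Psi_j(u,v)=0$.

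This identity extends to all bounded $u$ and $v$. Indeed, $\Psi_j$ evaluated at $(1-\lambda)(\frac13,\frac23)+\lambda(u,v)$ is a polynomial in $\lambda$ that vanishes near $0$, and so it vanishes at~$1$.

The coefficient of $\lambda$ in $\Psi_j(\lambda u,v)=0$ gives
\begin{equation}\label{eq:first}
  \E\bigl[\Delta(u)F(v)^j\bigr]=\E\bigl[\Delta(v)F(u)F(v)^{j-1}\bigr],\qquad j\ge1.
\end{equation}
Taking $u=1$ shows that $\E[\Delta(v)F(v)^j]=0$ for all $j\ge0$. Replace $v$ by $v+\lambda u$ in this last identity and again take the coefficient of $\lambda$:
\begin{equation}\label{eq:second}
  \E\bigl[\Delta(u)F(v)^j\bigr]=-j\E\bigl[\Delta(v)F(u)F(v)^{j-1}\bigr],\qquad j\ge1.
\end{equation}
By \eqref{eq:first} and \eqref{eq:second}, $\E[\Delta(u)F(v)^j]=0$ for $j\ge1$, and we have already seen this for $j=0$. Consequently $\E[\Delta(u)e^{\mathrm{i}F(v)}]=0$. Let $v$ range over the linear combinations of given functions $v_1,\ldots,v_k$. The uniqueness of Fourier transforms yields $\E(\Delta(u)\mid F(v_1),\ldots,F(v_k))=0$. Such variables generate $\sigma(F)$, and so $\E(u(Y)\mid F)=F(u)$, which is (a).

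\section{Predictive rules and Venn predictors}\label{sec:rules}

Let the \emph{predictor space} $\bX$ be standard Borel, and let $\bZ:=\bX\times\bY$. We have $n$ training observations $z_i=(x_i,y_i)$ and a test observation $z_N$, where $N:=n+1$ throughout.

\begin{definition}
A \emph{predictive rule} is a measurable map $Q:\bZ^N\times[0,1]\to\PPP(\bY)$. Given training data, a test predictor $x$, and a random number $\omega$, it announces the family of distributions
\[
  Q_u:=Q(z_1,\ldots,z_n,(x,u),\omega),
\]
indexed by the postulated response $u\in\bY$. Its forecast \emph{under} a probability measure $P$ on $\bZ$ is
\[
  (F,Y):=\bigl(Q(z_1,\ldots,z_N,\omega),\,y_N\bigr),
\]
where $z_1,\ldots,z_N\sim P$ and $\omega\sim U$ are independent. The rule is \emph{ideal}, \emph{totally calibrated}, or \emph{calibrated for $g$} if its forecast is so under every $P$. Its \emph{defect} is
\[
  \epsilon(Q):=\sup_P\,\sup_g\,\sup_{\alpha\in[0,1]}\bigl|\Prob(T_g\le\alpha)-\alpha\bigr|.
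\]
A \emph{forecasting system} is a predictive rule that depends on neither $u$ nor $\omega$.
\end{definition}

Ordinary algorithms for estimating conditional distributions are forecasting systems. Dependence on a postulated response is the usual device by which conformal and Venn prediction achieve exact validity \cite{VGS,Allen}. We put no restriction on this dependence, which makes our lower bounds stronger. Theorem~\ref{thm:uniform} will show that all members of the family can be made accurate simultaneously.

\begin{definition}
Fix a measurable linear order on $\bZ$. A \emph{taxonomy} is a measurable map assigning a partition of $\{1,\ldots,N\}$ to each sorted list of $N$ observations. The corresponding \emph{Venn predictor} sorts $z_1,\ldots,z_N$, placing identical observations in random order. It outputs the empirical distribution of the responses in the class that contains the position of the test observation.
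\end{definition}

Venn predictors are ideal \cite[Appendix~B]{Vovk}. Indeed, given the sorted list, the position of the test observation is uniform, and so given also its class, it is uniform in that class. The next theorem is a converse under a much weaker assumption than being ideal. Call a rule \emph{symmetric} if it does not depend on the order of the training observations, and \emph{deterministic} if it does not depend on $\omega$.

\begin{theorem}\label{thm:Venn}
Let $\bY$ be $\R^m$ or $[0,1]^m$. Suppose that a deterministic symmetric predictive rule is calibrated for $1_{A^c}+1_{B^c}$ whenever $A\subseteq B$ are convex Borel sets. Then it coincides with a Venn predictor on all sequences $(z_1,\ldots,z_N)$ with distinct responses.
\end{theorem}

For $m=1$ the assumption concerns only three-way forecasts: whether the response falls in an inner interval, in the rest of an outer interval, or outside both.

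\section{Proof of Theorem~\ref{thm:Venn}}\label{sec:proof-Venn}

We need the classical completeness of order statistics \cite{Halmos}.

\begin{lemma}\label{lem:complete}
If a bounded measurable $h:\bZ^N\to\R$ has mean zero under $P^N$ for every $P$, then $\sum_\pi h(z_{\pi(1)},\ldots,z_{\pi(N)})=0$ for all $z_1,\ldots,z_N$, the sum being over all permutations.
\end{lemma}

\begin{proof}
For $P=\sum_iw_i\delta_{z_i}$ the mean is a homogeneous polynomial in $w$. It vanishes on the simplex, and hence identically. The sum in question is its coefficient of $w_1\cdots w_N$.
\end{proof}

Fix $z_1,\ldots,z_N$ with distinct responses. Let $F_i$ be the output of the rule when $z_i$ is placed last, and let $I$ be uniform on $\{1,\ldots,N\}$. By Lemma~\ref{lem:complete}, the forecast $(F,Y):=(F_I,y_I)$ is calibrated for all functions named in the theorem. Put $\beta(A,B):=\E[\Delta(A)F(B)]$, which is additive in each argument. Direct computation gives
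\begin{equation}\label{eq:low}
  \begin{aligned}
  \Psi_1(A,B)&=\beta(B,A)-\beta(A,B)-\E\Delta(B),\\
  \Psi_2(A,A)&=-\beta(A,A)-\E\Delta(A).
  \end{aligned}
\end{equation}
So \eqref{eq:moments} implies, for all convex Borel $A\subseteq B$,
\[
  \E\Delta(A)=0,\qquad\beta(A,A)=0,\qquad\beta(A,B)=\beta(B,A).
\]
The first identity with $A=\{y_j\}$ says that $\sum_iF_i\{y_j\}=1$. Summing over $j$, we see that each $F_i$ is concentrated on $\{y_1,\ldots,y_N\}$. Thus $\Lambda_{ij}:=F_i\{y_j\}$ is a doubly stochastic matrix.

Given $j$ and $k$, take a line through $y_j$ and $y_k$. List the responses on it in order as $v_1,v_2,\ldots$, and let $J_a$ be the segment $[v_1,v_a]$. For $a<b$ the set $J_b\setminus J_a$ is convex, and so
\[
  0=\beta(J_b\setminus J_a,J_b\setminus J_a)=-2\beta(J_a,J_b).
\]
Hence $\beta(J_a,J_b)=0$ for all $a$ and $b$. Taking differences gives $\beta(\{y_j\},\{y_k\})=0$, that is, $\Lambda_{jk}=\sum_i\Lambda_{ij}\Lambda_{ik}$.

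We have shown that $\Lambda=\Lambda^{\top}\Lambda$, so that $\Lambda$ is symmetric and idempotent. The relation $\Lambda_{ij}>0$ is symmetric, reflexive (as $\Lambda_{ii}=\sum_k\Lambda_{ki}^2$), and transitive (as $\Lambda_{ik}\ge\Lambda_{ij}\Lambda_{jk}$). On each equivalence class, $\Lambda$ is a strictly positive stochastic matrix that fixes its own columns. Considering the largest entry of a column shows that the column is constant on the class. Therefore $F_i$ is the empirical distribution of the responses in the class of $i$, and these classes form the required taxonomy.

\section{Optimal totally calibrated predictive rules}\label{sec:main}

For probability measures on a bounded Polish metric space, let $W$ be the Wasserstein distance, the least expected distance under a coupling. It is convex in each argument, and optimal couplings can be chosen measurably \cite[Corollary~5.22]{Villani}. Write $P_{\bX}$ for the distribution of the predictor under $P$, and $P_x$ for the conditional distribution of the response. The \emph{risk} of a predictive rule is
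\[
  R(Q,P):=\E W(F,P_{x_N}).
\]
For compact $\bY$, the condition that $R(Q,P)\to0$ for every $P$ as $n\to\infty$ is universal consistency in the sense of \cite{Vovk}.

From here to the end of Section~\ref{sec:upper}, $\bX=[0,1]^d$, $\bY=[0,1]^m$, and $|\cdot|$ is the maximum norm. The letters $C$ and $\gamma$ denote positive constants that do not depend on $n$ or on the rule, and may change from line to line.

\begin{definition}
A probability measure $P$ on $\bZ$ is \emph{regular} if, for some $L$:
\begin{itemize}
\item[P1] it has a density with values in $[1/L,L]$;
\item[P2] $W(P_x,P_{x'})\le L|x-x'|$ for all $x$ and $x'$;
\item[P3] there are 1-Lipschitz functions $\phi_1,\ldots,\phi_d:\bY\to[0,1]$ such that the distribution of $\mu(x):=(P_x(\phi_1),\ldots,P_x(\phi_d))$, $x\sim P_{\bX}$, is not singular with respect to Lebesgue measure on $\R^d$.
\end{itemize}
\end{definition}

Condition P3 says that the conditional distribution really depends on $d$ parameters. Under P1 it holds as soon as $\mu$ is continuously differentiable and has a nonzero Jacobian at one point. An example of a regular $P$ is given by uniform $x$ and the exponential family $P_x(\dd y)\propto\exp(\sum_{l=1}^dx^{(l)}y^l)\,\dd y$ on $[0,1]$.

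For $n\ge2$, put
\[
  r_n:=\begin{cases}n^{-1/(d+m)}&\text{if $d+m\ge3$},\\ \sqrt{(\log n)/n}&\text{if $d=m=1$}.\end{cases}
\]

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] If $P$ satisfies P1 and P3, there is $\gamma>0$ such that, for every $n$ and every predictive rule $Q$,
\[
  R(Q,P)+\epsilon(Q)\ge\gamma\,n^{-1/(d+m)}.
\]
\item[(b)] For every forecasting system $f$ there is a Venn predictor $Q^f$ (so that $\epsilon(Q^f)=0$) such that, for every $P$,
\[
  R(Q^f,P)\le2R(f,P)+V_n(P).
\]
Here $V_n(P)$ does not depend on $f$ and tends to zero for every $P$. Under P2, $V_n(P)\le Cr_n$, where $C$ depends only on $d$, $m$, and $L$.
\end{itemize}
\end{theorem}

In particular, $Q^f$ is universally consistent whenever $f$ is. Taking for $f$ the system that always announces $P_x$, we see that for $d+m\ge3$ the best risk of a totally calibrated rule at any regular $P$ is of exact order $r_n$. For $d=m=1$ the two bounds differ by a factor of $\sqrt{\log n}$. Appendix~\ref{app:log} shows that for ideal rules this factor is necessary.

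The theorem also determines minimax rates. Let $d+m\ge3$ and consider any nonempty class of regular distributions with a common $L$. The minimax risk of totally calibrated rules over this class is, up to constant factors, $r_n$ plus the minimax risk of unrestricted forecasting systems. For the lower bound by the second term, notice that averaging a rule over uniform $u$ and $\omega$ gives a forecasting system and, by P1, multiplies the risk by at most $L^2$.

\begin{example}
Calibration for the response alone is much cheaper. Let $m=1$, let $P$ be regular, and let $H_x$ be the distribution function of $P_x$. Let $Q$ output the empirical distribution of the points $H_{x_N}^{-1}(H_{x_i}(y_i))$, $i=1,\ldots,N$. For $g(y)=y$, the variable $T_g$ is the conformal p-value for the scores $H_{x_i}(y_i)$ (cf.\ \cite{CWZ}), and so it is uniform under every IID distribution. Under $P$ the scores are uniform and independent of the predictors, which gives $R(Q,P)\le1/(2\sqrt N)$ for every $d$.
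\end{example}

\begin{remark}
The proof of (a) uses irregular functions $g$. For exact validity of deterministic symmetric rules they are not needed: by Theorem~\ref{thm:Venn}, calibration for nested pairs of convex sets already implies $R(Q,P)\ge\gamma n^{-1/(d+m)}$.
\end{remark}

\begin{remark}\label{rem:histogram}
For $m\ge3$, nothing improves on the order of the plain histogram. Cut $\bX$ into cubes of side $h\asymp r_n$, and let $K$ count the observations, the test one included, in the cube of $x_N$. Then $\E(1/K)\le h^{-d}/N=O(h^m)$. By P2 and \eqref{eq:W1} below, the Venn predictor with these classes has risk at most $Lh+C\E K^{-1/m}=O(r_n)$. Deleting the test response changes its output by at most $1/K$ in total variation, and so yields a forecasting system with $R+\epsilon=O(r_n)$. For $m=1$, in contrast, every taxonomy that looks only at the predictors has risk at least $\gamma n^{-1/(d+2)}$ (Appendix~\ref{app:binning}).
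\end{remark}

The risk measures the member of the family $(Q_u)$ that corresponds to the true response. At a logarithmic cost we can control all members at all test predictors. In the next theorem $f$ is fixed; in applications it would be fitted on separate data.

\begin{theorem}\label{thm:uniform}
For every Markov kernel $x\mapsto f_x\in\PPP(\bY)$ there is a Venn predictor with the following property. If $P$ satisfies P1 and P2, then, with probability $1-O(1/n)$ over the training data, for all test predictors $x$ and all postulated responses $u$,
\[
  W(Q_u,P_x)\le2\sup_{x'}W(f_{x'},P_{x'})+Cr_n(\log n)^{1/3}.
\]
For $m=1$ the same is true with $W$ replaced, here and in P2, by the uniform distance between distribution functions.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{sec:lower}

The rule cannot exclude that the predictor is encoded in the fine digits of the response, where a function $g$ can read it. We will deduce that a response drawn from $F$ must encode a predictor similar to the test predictor. The only responses whose codes are known to the rule are the observed ones, and there are too few of those.

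Fix $n$ and $Q$, and write $R:=R(Q,P)$ and $\epsilon:=\epsilon(Q)$. By P1, the conditional densities of the response are at most $L^2$. Partition $\bY$ into cubic \emph{cells} of side $\eta$, and let $[y]$ be the cell of $y$. In this section $o(1)$ refers to $\eta\to0$.

Let $z=(z_1,\ldots,z_N)\sim P^N$ and $F:=Q(z,\omega)$. Give each cell $c$ a code $\xi_c\in\bX$ as follows. If $c$ contains some $y_i$, then $\xi_c:=x_i$ for the least such $i$. Otherwise $\xi_c$ is drawn independently from $P(x\in\cdot\mid y\in c)$. Also give each cell an independent number $\zeta_c\sim U$. We write $\xi(y):=\xi_{[y]}$ and $\zeta(y):=\zeta_{[y]}$.

\begin{lemma}\label{lem:hide}
There is $\epsilon'=\epsilon+o(1)$ such that, for every function $g$ on $\bY$ that depends measurably on $(\xi,\zeta)$ only, $|\E T_g^j-1/(j+1)|\le\epsilon'$ for $j=1,2$.
\end{lemma}

\begin{proof}
Let $P^\xi$ be the distribution of the observation obtained by choosing a cell $c$ with probability $P(y\in c)$, setting $x:=\xi_c$, and drawing $y$ from $P_x(\cdot\mid c)$. Modify $z$ by replacing each observation that is not the first in its cell $c$ by $(\xi_c,y)$, with a fresh $y\sim P_{\xi_c}(\cdot\mid c)$.

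Given the sequence of cells $[y_1],\ldots,[y_N]$, the codes are independent with distributions $P(x\in\cdot\mid y\in c)$. So $\xi$ is independent of that sequence. Given both, the modified responses are independent, with distributions $P_{\xi_c}(\cdot\mid c)$ for their respective cells. It follows that, given $(\xi,\zeta)$, the modified observations are IID from $P^\xi$. For them the distribution function of $T_g$ is within $\epsilon$ of the uniform one, and hence so are its moments. The modification changes $z$ with probability at most $N^2L\eta^m=o(1)$.
\end{proof}

Put $Y_0:=y_N$. Given $(z,\omega,\xi,\zeta)$, draw $(Y_1,Y^*)$ from an optimal coupling of $F$ and $P_{x_N}$, chosen as a function of these two measures. Then $\E|Y_1-Y^*|=R$. First we check that $F$ gives little mass to the cells of $Y_0$ and $Y_1$.

\begin{lemma}\label{lem:atoms}
The numbers $a_i:=\E F([Y_i])$ satisfy $a_0+a_1\le C(R+\epsilon)+o(1)$.
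\end{lemma}

\begin{proof}
Condition on $(z,\omega)$ and consider a cell $c$ with $F(c)=w$. The first coordinate of $Y^*$ has density at most $L^2$. So $Y^*$ is within $w/(4L^2)$ of the centre of $c$ with probability at most $w/2$. The event $Y_1\in c$ therefore contributes at least $w^2/(8L^2)$ to the expected distance from $Y^*$ to the centre of $[Y_1]$. Summing over cells gives
\[
  a_1=\E\sum_cF(c)^2\le8L^2(R+\eta).
\]
Now take $A:=\{\zeta<1/2\}$. Averaged over $\zeta$, $\Delta(A)$ becomes $0$ and $\Delta(A)F(A)$ becomes $\frac14\sum_c\Delta(c)F(c)$, whose expectation is $(a_0-a_1)/4$. By \eqref{eq:moments}, \eqref{eq:low}, and Lemma~\ref{lem:hide}, $|a_0-a_1|\le12\epsilon'$.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:local}
$\E|\mu(x_N)-\mu(\xi(Y_1))|\le C(R+\epsilon)+o(1)$.
\end{lemma}

\begin{proof}
Let $\phi$ be one of $\phi_1,\ldots,\phi_d$, and put
\[
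  h(y):=P_{\xi(y)}(\phi)\in[0,1],\qquad h_i:=h(Y_i),\qquad\sigma:=\sgn(h_0-h_1).
\]
Outside an event of probability $o(1)$ we have $h_0=P_{x_N}(\phi)$. So it suffices to bound
\begin{equation}\label{eq:split}
  \E|h_0-h_1|=2\E[\sigma h_0]-\E[\sigma(h_0+h_1)].
\end{equation}

Let $S$ and $A$ be disjoint sets determined by $(\xi,\zeta)$. Let $g_\pm$ equal $-2$ on $S$, $\pm h$ on $A$, and $2$ elsewhere. If $Y_0\notin A$, then $T_{g_+}=T_{g_-}$. If $Y_0\in A$, then
\[
  T_{g_+}=F(S)+b_<+\tau b_=,\qquad T_{g_-}=F(S)+b_>+\tau b_=,
\]
where $b_<$, $b_=$, and $b_>$ are the $F$-measures of the parts of $A$ on which $h<h_0$, $h=h_0$, and $h>h_0$. The difference of these two variables is $b_<-b_>$, which is the conditional mean of $\sigma1_A(Y_1)$. The difference of their squares, averaged over $\tau$, is $(b_<-b_>)(2F(S)+F(A))$. Lemma~\ref{lem:hide} now gives
\begin{align}
  \bigl|\E[\sigma1_A(Y_0)1_A(Y_1)]\bigr|&\le2\epsilon',\label{eq:odd1}\\
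  \bigl|\E[\sigma1_A(Y_0)1_A(Y_1)(2F(S)+F(A))]\bigr|&\le2\epsilon'.\label{eq:odd2}
\end{align}
We will average over $\zeta$, which is independent of $(z,\omega,\xi,Y_1)$. In doing so we may assume that $[Y_0]\ne[Y_1]$, since otherwise $\sigma=0$.

In \eqref{eq:odd1} take $S:=\emptyset$ and $A:=\{\zeta<v\}$, where $v$ is $h$, $1-h$, or $1$. This gives $|\E[\sigma v(Y_0)v(Y_1)]|\le2\epsilon'$. Since $h_0+h_1=h_0h_1-(1-h_0)(1-h_1)+1$, we obtain
\begin{equation}\label{eq:sym}
  |\E\sigma|\le2\epsilon',\qquad\bigl|\E[\sigma(h_0+h_1)]\bigr|\le6\epsilon'.
\end{equation}

In \eqref{eq:odd2} take $S:=\{\zeta<\phi/2\}$ and $A:=\{\zeta>1/2\}$. Both $Y_0$ and $Y_1$ belong to $A$ with probability $1/4$. Conditionally on this, the mean of $2\cdot1_S(y)+1_A(y)$ is $1$ for $y\in[Y_0]\cup[Y_1]$ and $\phi(y)+1/2$ for all other $y$. Hence
\[
  \bigl|\E[\sigma(F(\phi)+1/2)]\bigr|\le8\epsilon'+(a_0+a_1)/2.
\]
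As $\phi$ is 1-Lipschitz, $\E|F(\phi)-h_0|\le R+o(1)$. Together with \eqref{eq:sym}, this yields
\[
  |\E[\sigma h_0]|\le R+9\epsilon'+(a_0+a_1)/2+o(1).
\]
Substitute this and \eqref{eq:sym} into \eqref{eq:split}, and apply Lemma~\ref{lem:atoms}.
\end{proof}

By Lemma~\ref{lem:local}, the variable $D:=|\mu(x_N)-\mu(\xi(Y_1))|+|Y^*-Y_1|$ satisfies
\begin{equation}\label{eq:D}
  \E D\le C(R+\epsilon)+o(1).
\end{equation}
It remains to show that $D$ cannot be too small. By P3 there is a Borel set $\Gamma\subseteq\R^d$ with $p_0:=P_{\bX}(\mu\in\Gamma)>0$ on which the distribution of $\mu(x)$ has a bounded density. Let $r\ge\eta$. We split the event $\{\mu(x_N)\in\Gamma,\ D\le r\}$ into three cases.
\begin{itemize}
\item
The cell $[Y_1]$ contains a training response. Then $|\mu(x_N)-\mu(x_i)|\le r$ and $|Y^*-y_i|\le2r$ for some $i\le n$. Given the training data, $(x_N,Y^*)\sim P$. So this case has probability at most $Cnr^{d+m}$.
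\item
The cell $[Y_1]$ contains $y_N$. Then $|Y^*-y_N|\le2r$. Given $z$, we have $Y^*\sim P_{x_N}$. So this case has probability at most $Cr^m$.
\item
The cell $[Y_1]$ contains no response. Then, given $(z,\omega,Y_1)$, the code $\xi(Y_1)$ has density at most $L^2$. So this case has probability at most
\[
  L^2\int_{\bX}\Prob\bigl(\mu(x_N)\in\Gamma,\ |\mu(x_N)-\mu(x')|\le r\bigr)\,\dd x'\le Cr^d.
\]
\end{itemize}
For $r:=\gamma n^{-1/(d+m)}$ with a small enough $\gamma$, the three bounds add up to at most $p_0/2$. Then $\Prob(D>r)\ge p_0/2$, and so $\E D\ge p_0r/2$. Comparing this with \eqref{eq:D} and letting $\eta\to0$ completes the proof.

\section{Matching Venn predictors}\label{sec:construction}

For a list $z_1,\ldots,z_N$ and a partition $\kappa$ of its indices, let $F^\kappa_i$ be the empirical distribution of the responses in the class of $i$. Averaging a forecasting system over the orderings of its training data does not increase its risk, and so we assume that $f$ is symmetric. Let $f_i$ be its output for the test predictor $x_i$ when it is trained on the other $n$ observations.

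\begin{definition}
The \emph{matching Venn predictor} $Q^f$ corresponds to the taxonomy that chooses the first partition, in a fixed enumeration, minimizing $\sum_iW(F^\kappa_i,f_i)$. We also put
\[
  V_n(P):=\E\min_\kappa\frac1N\sum_{i=1}^NW(F^\kappa_i,P_{x_i}).
\]
\end{definition}

We have to show that good partitions exist. A class of $k$ random real responses approximates their distribution to within about $k^{-1/2}$, whereas $k$ well-chosen ones achieve $k^{-1}$. Matching lets us choose well for all classes at once. We start from a standard way of cutting a measure into small pieces.

\begin{lemma}\label{lem:cut}
Let $\nu$ be a probability measure on $[0,1]^s$, and let $w_1,\ldots,w_K$ be positive numbers with sum $1$. There are sets $A_j$ covering $[0,1]^s$, probability measures $\nu_j$ on $A_j$, and numbers $\ell_j\ge0$ with sum $1$ such that
\[
  \nu=\sum_jw_j\nu_j,\qquad\diam A_j\le C\ell_j^{1/s}.
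\]
If $\nu$ has a density bounded below by $1/\lambda$, we can also ensure that $\ell_j\le\lambda w_j$.
\end{lemma}

\begin{proof}
Let $H:[0,1]\to[0,1]^s$ be a measure-preserving Peano curve with $|H(t)-H(t')|\le C|t-t'|^{1/s}$ \cite{Milne}. Take a probability measure on $[0,1]$ whose image under $H$ is $\nu$. If $\nu$ has a density, compose the density with $H$; otherwise push $\nu$ forward by $x\mapsto\min H^{-1}(x)$. Cut this measure at its quantiles into consecutive pieces of masses $w_j$, splitting atoms if necessary. The pieces live on consecutive intervals covering $[0,1]$. Let $\ell_j$ be the lengths of these intervals, $A_j$ their images under $H$, and $\nu_j$ the normalized images of the pieces.
\end{proof}

Let $W_\infty$ be defined like $W$, with the essential supremum in place of the expectation.

\begin{lemma}\label{lem:partition}
Suppose $P$ satisfies P2. Let $z_1,\ldots,z_N$ be any observations, $\hat P$ their empirical distribution, and $h:=N^{-1/(d+m)}$.
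\begin{itemize}
\item[(a)] There is a partition $\kappa$ with $\frac1N\sum_iW(F^\kappa_i,P_{x_i})\le C(W(\hat P,P)+h)$.
\item[(b)] Suppose $P$ also satisfies P1. There are a partition into classes $I_c$ of size at least $h^{-m}/2$ and sets $A_c$ covering $\bX$ with the following property. If $x\in A_c$ or $x\in\{x_i\mid i\in I_c\}$, the empirical distribution of the responses in $I_c$ is within $C(W_\infty(\hat P,P)+h)$ of $P_x$ in the distance $W$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $k:=\lfloor h^{-m}\rfloor$ and $K:=\lfloor N/k\rfloor\asymp h^{-d}$. Write $N=k_1+\cdots+k_K$ with integers $k\le k_c\le2k$. By Lemma~\ref{lem:cut}, $P_{\bX}=\sum_c(k_c/N)\nu_c$ with $\nu_c$ on $A_c$. Put $G_c:=\int P_x\,\nu_c(\dd x)$, and use the lemma again to write $G_c=k_c^{-1}\sum_{t=1}^{k_c}G_{ct}$ with $G_{ct}$ on a set $B_{ct}$. The $N$ probability measures
\[
  P^{ct}(\dd x,\dd y):=\frac{\dd G_{ct}}{\dd G_c}(y)\,\nu_c(\dd x)P_x(\dd y)
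\]
have average $P$, and $P^{ct}$ is concentrated on the \emph{tile} $A_c\times B_{ct}$. By Jensen's inequality the average diameter of a tile is at most $C(K^{-1/d}+k^{-1/m})\le Ch$. Under P1, the last statement of Lemma~\ref{lem:cut} shows that every tile has diameter at most $Ch$.

Represent a coupling of $\hat P$ and $P$ as $(z_I,Z)$ with $I$ uniform. Given $(I,Z)$, draw a tile with probabilities $N^{-1}(\dd P^{ct}/\dd P)(Z)$. This tile is uniformly distributed and contains $Z$ almost surely. By Birkhoff's theorem, the joint distribution of $I$ and the tile is a mixture of bijections between observations and tiles. For a bijection, let $D_i$ be the distance from $z_i$ to its tile. If the coupling is optimal for $W$, some bijection in the mixture has $\frac1N\sum_iD_i\le W(\hat P,P)$. If it is optimal for $W_\infty$, each of them has $\max_iD_i\le W_\infty(\hat P,P)$.

Let $I_c$ consist of the indices $j$ matched to tiles of the form $A_c\times B_{c\,t(j)}$, and let $F_c$ be the empirical distribution of their responses. Coupling $y_j$ with $G_{c\,t(j)}$ gives
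\begin{equation}\label{eq:column}
  W(F_c,G_c)\le\frac1{k_c}\sum_{j\in I_c}\bigl(D_j+\diam B_{c\,t(j)}\bigr).
\end{equation}
By P2 and convexity, $W(G_c,P_x)\le L(\operatorname{dist}(x,A_c)+\diam A_c)$ for every $x$, and $\operatorname{dist}(x_i,A_c)\le D_i$ for $i\in I_c$. Adding the two bounds, we get (a) by averaging over the observations and (b) by taking maxima.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}(b) and~\ref{thm:uniform}}\label{sec:upper}

We use two known results about the empirical distribution $\hat\nu_k$ of $k\ge2$ independent points drawn from a probability measure $\nu$ on $[0,1]^s$. The first \cite{AKT,BL} is that, for every $\nu$,
\begin{equation}\label{eq:W1}
  \E W(\hat\nu_k,\nu)\le C_s\begin{cases}\sqrt{(\log k)/k}&\text{if $s=2$},\\k^{-1/s}&\text{if $s\ge3$}.\end{cases}
\end{equation}
The second \cite[Theorem~1.1]{GTS} is that, if $\nu$ has a density bounded away from zero and infinity, then with probability $1-O(1/k)$,
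\begin{equation}\label{eq:Winf}
  W_\infty(\hat\nu_k,\nu)\le C\begin{cases}(\log k)^{3/4}k^{-1/2}&\text{if $s=2$},\\((\log k)/k)^{1/s}&\text{if $s\ge3$}.\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The risk of a Venn predictor is the expectation of $\frac1N\sum_iW(F^\kappa_i,P_{x_i})$, where $\kappa$ is the partition it chooses. For every partition, this average differs from $\frac1N\sum_iW(F^\kappa_i,f_i)$ by at most $\frac1N\sum_iW(f_i,P_{x_i})$, and the expectation of the last expression is $R(f,P)$. Therefore $R(Q^f,P)\le2R(f,P)+V_n(P)$. Under P2, Lemma~\ref{lem:partition}(a) and \eqref{eq:W1} give $V_n(P)\le Cr_n$.

Now let $P$ be arbitrary and $\delta>0$. There is a Lipschitz kernel $x\mapsto P'_x$ with $\int W(P_x,P'_x)P_{\bX}(\dd x)\le\delta$. To obtain it, approximate $x\mapsto P_x$ by a map with finitely many values, and then approximate the vector of indicators of its level sets, in $L^1(P_{\bX})$, by a Lipschitz map into the simplex. Let $P'$ have marginal $P_{\bX}$ and this kernel. Couple samples from $P$ and $P'$ so that they have the same predictors and $\E|y_i-y'_i|\le\delta$. Using the same partition for both shows that $V_n(P)\le V_n(P')+2\delta$. Hence $V_n(P)\to0$.
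\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let the taxonomy minimize $\max_iW(F^\kappa_i,f_{x_i})$. Apply Lemma~\ref{lem:partition}(b) to the $n$ training observations, on the event that \eqref{eq:Winf} holds for them. Given any $(x,u)$, add it to a class $I_c$ with $x\in A_c$. This moves the empirical distribution of the class by at most $2h^m\le2h$. We obtain a partition of all $N$ observations with
\[
  \max_iW(F^\kappa_i,P_{x_i})\le Cr_n(\log n)^{1/3}.
\]
Two applications of the triangle inequality show that the partition chosen by the taxonomy satisfies the same bound with $2\sup_{x'}W(f_{x'},P_{x'})$ added.

For $m=1$, the coupling behind \eqref{eq:column} moves every point by at most $C(W_\infty(\hat P,P)+h)$, and $G_c$ has density at most $L^2$. So the distribution functions of $F_c$ and $G_c$ differ uniformly by an amount of the same order. The remaining steps apply to the uniform distance without change.
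\end{proof}

\section{Arbitrary data-generating distributions}\label{sec:all}

Matching is not merely a convenient construction: it determines the optimal risk in general. Let $\bX$ be any standard Borel space and $\bY$ any Polish space with a bounded complete metric $\rho$. Draw $z_1,\ldots,z_N$ from $P$ and, given them, draw independent second responses $y'_i\sim P_{x_i}$. The \emph{matching cost} of $P$ is
\begin{equation}\label{eq:M}
  M_n(P):=\E\min_\pi\frac1N\sum_{i=1}^N\Bigl(W(P_{x_i},P_{x_{\pi(i)}})+\rho(y'_i,y_{\pi(i)})\Bigr),
\end{equation}
where $\pi$ ranges over the permutations of $\{1,\ldots,N\}$.

\begin{theorem}\label{thm:all}
Every ideal predictive rule $Q$ satisfies $R(Q,P)\ge M_n(P)/6$ for all $P$. For every forecasting system $f$ there is an ideal predictive rule $Q$ such that $R(Q,P)\le2R(f,P)+M_n(P)$ for all $P$. In particular, for all $n$ and $P$,
\[
  \tfrac16M_n(P)\le\inf_{Q\text{ ideal}}R(Q,P)\le M_n(P).
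\]
\end{theorem}

By Remark~\ref{rem:noise}, the ideal rules are exactly those calibrated for all noisy functions of the response. Appendix~\ref{app:log} deduces from the theorem that, for responses in $[0,1]$, the optimal risk at the least favourable $P$ is of order $1/\log n$. Accuracy $\delta$ can thus require $e^{\gamma/\delta}$ observations, even for a rule that is told $P$ in advance.

\section{Proof of Theorem~\ref{thm:all}}\label{sec:proof-all}

Let $Q$ be ideal. Draw $z\sim P^N$ and feed it to $Q$ in a uniformly random order. Let $I$ be the index placed last and $F$ the output, so that $R:=R(Q,P)=\E W(F,P_{x_I})$. For measurable $\mathcal A\subseteq\PPP(\bY)$ and $A\subseteq\bY$, apply Lemma~\ref{lem:complete} to the average over $\omega$ of $1_{\mathcal A}(F)\Delta(A)$. It shows that $y_I$ has distribution $F$ conditionally on both $z$ and $F$.

Given $(z,F)$, let $J$ be an independent copy of $I$. Then $\E W(F,P_{x_J})=R$, and so $\E W(P_{x_I},P_{x_J})\le2R$. Given $(z,F,I)$, the response $y_J$ has distribution $F$. Couple it optimally with some $Y^*\sim P_{x_I}$, so that $\E\rho(y_J,Y^*)=R$. Given $z$, the pairs $(P_{x_J},y_J)$ and $(P_{x_I},Y^*)$ have distributions
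\[
  \hat\Pi:=\frac1N\sum_i\delta_{(P_{x_i},y_i)}
  \qquad\text{and}\qquad
  \bar\Pi:=\frac1N\sum_i\delta_{P_{x_i}}\times P_{x_i}.
\]
With the metric $W+\rho$ on $\PPP(\bY)\times\bY$, we have therefore shown that
\begin{equation}\label{eq:3R}
  \E W(\hat\Pi,\bar\Pi)\le3R.
\end{equation}
Define $\hat\Pi'$ like $\hat\Pi$, with $y'_i$ in place of $y_i$. It satisfies the same bound, and $M_n(P)=\E W(\hat\Pi,\hat\Pi')$ by Birkhoff's theorem. Hence $M_n(P)\le6R$.

For the upper bound we let the category of an observation be random. Given the sorted list of observations and an $N\times N$ stochastic matrix $\Lambda$, put
\[
  G_s:=\frac{\sum_j\Lambda_{js}\delta_{y_j}}{\sum_j\Lambda_{js}}
\]
for each nonzero column $s$. The rule draws $s$ from the row of $\Lambda$ that corresponds to the test observation and outputs $G_s$. By Bayes' formula it is ideal, provided $\Lambda$ is a function of the sorted list. With $f_j$ as in Section~\ref{sec:construction}, choose $\Lambda$ to minimize $\frac1N\sum_{j,s}\Lambda_{js}W(G_s,f_j)$. This function is measurable in the data and continuous on a compact set of matrices, so a measurable minimizer exists \cite[Theorem~18.19]{AB}. As in Section~\ref{sec:upper},
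\[
  R(Q,P)\le2R(f,P)+\E\min_\Lambda\frac1N\sum_{j,s}\Lambda_{js}W(G_s,P_{x_j}).
\]
Let $\pi$ attain the minimum in \eqref{eq:M}, and try the doubly stochastic matrix $\Lambda_{js}:=\Prob(\pi(s)=j\mid z)$. Given $z$, we have $y_{\pi(s)}\sim G_s$ and $y'_s\sim P_{x_s}$. Hence
\[
  W(G_s,P_{x_j})\le\E\bigl(\rho(y_{\pi(s)},y'_s)\mid z\bigr)+W(P_{x_s},P_{x_j}).
\]
Multiplying by $\Lambda_{js}/N$, summing, and taking expectations bounds the last term of the previous display by $M_n(P)$.

\section{Conclusion}\label{sec:conclusion}

If the validity of a predictive distribution is to survive transformations of the response, the distribution must be ideal and, under the IID model, must essentially come from a Venn predictor. This is compatible with universal consistency, and its price in accuracy is the cost of an optimal matching. The following questions are not settled here.
\begin{itemize}
\item
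For real responses and forecasting systems, which postulate no response, the best value of $R+\epsilon$ lies between $n^{-1/(d+1)}$ and the histogram rate $n^{-1/(d+2)}$. What is its exact order?
\item
Our taxonomies are defined by a search over partitions. Is there a practical algorithm with the same guarantees? Can its p-values also be made monotonic in the postulated response, as required of randomized predictive systems in \cite{Vovk}?
\item
What is the price of exact calibration for the linear functions of a vector response only?
\end{itemize}

\appendix

\section{Taxonomies that ignore the responses}\label{app:binning}

\begin{proposition}
Let $\bX=[0,1]^d$ and $\bY=[0,1]$, and let $P$ satisfy P1 and P3. Every Venn predictor whose classes are determined by the predictors alone has risk $R\ge\gamma n^{-1/(d+2)}$.
\end{proposition}

\begin{proof}
Let $K$ be the size of the class of the test observation, and condition on the predictors. The mean $\bar y$ of $F$ is an average of $K$ independent $[0,1]$-valued variables whose variances are bounded below. Let $S$ be the difference between $\bar y$ and an independent copy of it. For any constant $a$,
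\[
  2\E|\bar y-a|\ge\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\gamma K^{-1/2}.
\]
Since $W$ dominates the difference of means, $R\ge\gamma\E K^{-1/2}$. Moreover, all members of a class receive the same forecast. So, for $J$ uniform in the class of the test observation, $\E|\mu(x_N)-\mu(x_J)|\le2R$.

Put $r:=n^{-1/(d+2)}$, and let $K'$ count the $j\le N$ with $|\mu(x_j)-\mu(x_N)|\le r$. With $\Gamma$ and $p_0$ as in Section~\ref{sec:lower},
\[
  \E\bigl[K'1_\Gamma(\mu(x_N))\bigr]\le1+Cnr^d\le Cr^{-2}.
\]
By Markov's inequality, $K'\le Cr^{-2}$ with probability at least $p_0/2$. On this event either $K\le2K'$, and then $K^{-1/2}\ge\gamma r$, or $|\mu(x_j)-\mu(x_N)|>r$ for at least half of the class. Together with the two bounds above, this gives $R\ge\gamma r$.
\end{proof}

\section{Two logarithmic rates}\label{app:log}

\begin{proposition}
Let $\bX=\bY=[0,1]$, and let $R^*_n(P)$ be the infimum of $R(Q,P)$ over the ideal rules. As $n\to\infty$:
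\begin{itemize}
\item[(a)] $R^*_n(P)\asymp\sqrt{(\log n)/n}$ for every regular $P$;
\item[(b)] $\sup_PR^*_n(P)\asymp1/\log n$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The upper bound is contained in Theorem~\ref{thm:main}(b). For the lower bound, map $\hat\Pi$ and $\bar\Pi$ into the plane by the 1-Lipschitz map $(G,y)\mapsto(G(\phi_1),y)$, keeping the same notation. Inequality \eqref{eq:3R} is preserved, and $\hat\Pi$ becomes the empirical distribution of points $v_1,\ldots,v_N$ drawn from the distribution $\Pi$ of $(\mu(x),y)$. By P2, $W(\bar\Pi,\Pi)$ is at most $2L$ times the distance between $P_{\bX}$ and the empirical distribution of the predictors. So $\E W(\bar\Pi,\Pi)\le L/\sqrt N$, and it suffices to show that $\E W(\hat\Pi,\Pi)\ge\gamma r_n$ for large $n$.

The function $\mu$ is Lipschitz and not constant. By P1, therefore, $\Pi=\lambda U'+(1-\lambda)\Pi'$ for some $\lambda\in(0,1)$ and some probability measure $\Pi'$, where $U'$ is uniform on the rectangle $\mu([0,1])\times[0,1]$. Let $S$ index the points drawn from the component $U'$. By Kantorovich duality, $W$ comes from a norm $\|\cdot\|$ on measures of total mass zero. Jensen's inequality, applied to the points outside $S$, gives
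\[
  N\E W(\hat\Pi,\Pi)\ge\E\Bigl\|\sum_{i\in S}(\delta_{v_i}-U')+(|S|-\lambda N)(U'-\Pi')\Bigr\|.
\]
The second term inside the norm contributes $O(\sqrt N)$. For the uniform distribution on a rectangle, the bound \eqref{eq:W1} with $s=2$ is also a lower bound up to a constant factor \cite{AKT}. So the expected norm of the first term is at least $\gamma\sqrt{N\log N}$, as required.

(b) The measures with atoms at multiples of $1/k$ and masses that are multiples of $1/k$ form a $2/k$-net in $\PPP([0,1])$ with at most $4^k$ elements. Classify the observations by the element of the net nearest to $P_x$. Given the predictors, the empirical distribution of a class of size $K$ is at expected distance at most $K^{-1/2}$ from the average of its members' conditional distributions. This Venn predictor therefore has risk at most $4/k+\sqrt{4^k/N}$, which is $O(1/\log n)$ for $k:=\lceil\frac12\log_4N\rceil$.

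For the lower bound take $k:=\lceil24\ln N\rceil$. Let $x$ be uniform, with first binary digits $b_0,\ldots,b_{k-1}$, and let $P_x$ be uniform on
\[
  \bigcup_{l=0}^{k-1}\Bigl[\frac{2l+b_l}{2k},\frac{2l+b_l+1}{2k}\Bigr].
\]
Then $W(P_x,P_{x'})$ is the number of differing digits divided by $2k^2$. By Hoeffding's inequality, with probability at least $1-N^2e^{-k/8}\ge1/2$ any two of the $N$ predictors differ in at least $k/4$ digits. On this event the $i$th summand in \eqref{eq:M} is at least $\min(1/(8k),|y_i-y'_i|)$ for every $\pi$. The densities of the $P_x$ are at most $2$, so that $|y_i-y'_i|\ge1/8$ with conditional probability at least $1/2$. Hence $M_n(P)\ge1/(32k)$, and Theorem~\ref{thm:all} applies.
\end{proof}

\end{document}
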